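# How Much Trace Powers Hide About Log-Determinants: Minimax Errors, Optimal Certificates, and the Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Sao showed that finitely many trace powers $p_t=\operatorname{tr}(A^t)$ cannot give a continuous estimator of $\log\det A$ that is uniformly accurate over unbounded conditioning. We determine the size of the unavoidable error, for all estimators and in every dimension.

For $n\times n$ matrices with spectrum in $[1/\kappa,1]$, the minimax error from the first $m<n$ traces lies between $\Psi/8$ and $1.04\,\Psi$, where
$$
\Psi=\Bigl(1+(n-m-1)\min\Bigl\{1,\frac{\sqrt\kappa}{m+1}\Bigr\}\Bigr)\log\frac{1+q^{m+1}}{1-q^{m+1}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$
For any $m$ positive real exponents, a convex program gives the minimax error within a factor of 3, and that error is asymptotic to $\frac{n-m}{2}\log\kappa$. For $\kappa\ge4$ and $m\ge2$, the largest determinant consistent with the first $m$ traces is optimal up to a constant, without knowledge of $\kappa$.

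Independent relative noise of size $\eta$ creates a floor that further traces cannot remove. For $\kappa\ge4$, small $\eta$, and $n$ above an explicit threshold, the floor is $n\,\eta^{\gamma}\log\bigl(1+\frac1{\gamma\log(1/\eta)}\bigr)$ up to absolute constants, where $\gamma=\frac4\pi\arctan\kappa^{-1/2}$. An explicit linear estimator attains it.

## 1 Introduction

Gaussian likelihoods require the log-determinant of a symmetric positive definite (SPD) matrix. Sao [1] proposed estimating it from the traces
$$
p_k=\operatorname{tr}(A^k),\qquad k=1,\dots,m,
$$
and proved an impossibility theorem: these data do not identify the log-determinant, and every continuous estimator has unbounded error as the condition number $\kappa$ grows. The theorem gives no error bound at fixed $\kappa$, and [1, §2.8] lists the achievable accuracy as unknown. We address the worst-case form of that question:

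***For given dimension, conditioning, number of traces, and noise level, how small can the error be?***

### 1.1 The Dimension Gap

Suppose a spectrum could be any probability measure. Classical duality would then give the answer $nE_m$, where $E_m$ is the error of the best uniform approximation to $\log$ by polynomials of degree $m$.

A matrix, however, has $n$ eigenvalues of equal weight, so $nE_m$ is only an upper bound. It remains positive at $m=n$, where Newton's identities recover the determinant. Rounding the weights of the extremal measures does not give a lower bound, because it disturbs the traces, and an arbitrary estimator can exploit any disturbance. We need two actual spectra whose traces agree exactly.

### 1.2 Our Approach: Rounding Counting Functions

We encode two spectra by the difference $N$ of their eigenvalue counting functions. Equal traces become linear constraints on $N$, and the dimension bounds its total variation. The only nonconvex requirement is that $N$ take integer values.

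For lower bounds, we round the heights of $N$ upward and shorten its steps so that all traces are preserved. For upper bounds, we show that $m+1$ eigenvalues are spent on forced sign changes of $N$, and we estimate their contribution separately.

### 1.3 Contributions

1. **How large is the unavoidable error?** We find it within a factor of 3 for every exponent set, dimension, and condition number (Theorem 4.1).
2. **How fast does it diverge?** It grows as $\frac{n-m}2\log\kappa$, with this exact coefficient (Corollary 4.2).
3. **Does repeated squaring help?** At large $\kappa$, the powers $1,2,4,8,\dots$ leave an error of at least $\frac{n-m}{10}\log\kappa$ (Proposition 4.3).
4. **Is there a closed form?** For consecutive powers, it is $\Psi$ up to absolute constants (Theorem 5.1).
5. **Are the certificates of [1] tight?** Their worst-case width is optimal up to a constant (Theorem 6.1).
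6. **What does noise cost?** We determine the noise floor up to absolute constants (Theorems 7.2 and 7.3).

**Scope.** All results are worst-case statements, and we report no experiments. Noise is independent across traces, as in [1]. The noisy lower bounds need $n$ above stated thresholds, and our closed form for the noisy error is sharp only when enough traces are available. Constants are not optimized.

**Organization.** Section 2 reviews earlier work, and Section 3 sets up the framework. Sections 4 and 5 treat exact traces, Section 6 treats certificates, and Section 7 treats noise. Two analytic lemmas are proved in the Appendix.

## 2 Background and Related Work

### 2.1 Problem Setup and Notation

Let $\kappa>1$, $a=1/\kappa$, and $I=[a,1]$. Any known spectral interval can be scaled to this form. For a set $T\subset(0,\infty)$ of $m\ge1$ exponents, define
$$
R_T(n,\kappa)=\inf_\Phi\ \sup_A\ \bigl|\Phi\bigl((p_t(A))_{t\in T}\bigr)-\log\det A\bigr|.
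$$
Here $A$ ranges over $n\times n$ SPD matrices with spectrum in $I$, and $\Phi$ ranges over all functions. A subscript $m$ stands for $T=\{1,\dots,m\}$.

A *residual* is a function $f(x)=\log x-c_0-\sum_{t\in T}c_tx^t$. Write $\operatorname{osc}f=\max_If-\min_If$, and put
$$
E_T=\min_f\max_I|f|=\tfrac12\min_f\operatorname{osc}f .
$$

We use Descartes' rule in the following form [2]: a nonzero linear combination of $j$ distinct real powers of $x$ has at most $j-1$ positive zeros, counted with multiplicity.

### 2.2 Impossibility and Certificates

The impossibility theorem [1, Theorem 6.1] allows any finite $T$. It establishes non-identifiability for weighted measures and unbounded error for continuous estimators. Its data are normalized by $p_1$, so they are functions of the traces indexed by $T\cup\{1\}$.

The same paper defines upper and lower certificates by optimizing over all consistent spectra, but gives no a priori bound on their width. Earlier determinant bounds from moments include the quadrature bounds of Bai and Golub [3].

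### 2.3 Classical Moment Problems

Among probability measures on $I$ with equal $T$-moments, the largest difference in $\int\log$ is $2E_T$. This duality is standard in functional estimation [4], [5, Appendix E]. The geometric rate $q^m$ for $E_m$ is classical, and Wu and Yang [5] show that $E_m$ stays bounded below when $\kappa$ is a large multiple of $m^2$.

We also borrow two ideas from the theory of Chebyshev systems [2, 6]: moment conditions force sign changes, and extremal bounded densities take only their extreme values. Lemma 5.2 uses the classical $L^1$-extremal polynomials. Proposition 4.3 adapts the product construction used for Müntz approximation by Luxemburg and Korevaar [7].

### 2.4 Finite Spectra with Matching Moments

Spectra with matching moments underlie lower bounds for spectral density estimation [8, 9]. Lee and Jo [10, Lemma 5.5] turn moment-matched measures into exactly matched multisets, provided the multisets are polynomially large in the number of moments.

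Dereziński, Epperly and Meyer [11, Theorem 2.4] derive lower bounds for spectral sums from polynomial inapproximability. They work in the matrix–vector model, which we do not treat, and they require the dimension to be at least of order the sixth power of the degree.

Our rounding works for every $n>m$ and loses at most the contribution of $m$ eigenvalues.

### 2.5 Noisy Moments

Recovering a whole density from noisy moments is only logarithmically stable [12]. Analytic continuation, in contrast, obeys power laws governed by harmonic measure [13]. Our exponent $\gamma$ is the classical harmonic measure of the unit circle, seen from the origin, in the disk slit along $[a,1]$ [14]. The reduction of noisy linear estimation to a convex problem follows Donoho [15].

### 2.6 Open Questions

To our knowledge, the following have not been settled.

- **Finite dimension (Sections 4–5).** What replaces $nE_m$ for actual matrices?
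- **Certificate width (Section 6).** Can the optimal error be reached without knowing $\kappa$?
- **Noise (Section 7).** The estimators of [1] amplify noise by a factor of order $2^m/m^{5/4}$. What is the best that any estimator can do?

## 3 Counting-Function Framework

### 3.1 Profiles

A *profile* is a right-continuous function $N$ of bounded variation with compact support in $(0,\infty)$. Its *size* $\|N\|$ is half its total variation on $\mathbb R$. Its *moments* and *gap* are
$$
\mu_t(N)=t\int N(x)x^{t-1}\,dx,\qquad \Delta(N)=\int N(x)\,\frac{dx}x .
$$
We call $N$ *balanced* if $\mu_t(N)=0$ for all $t\in T$. In that case $\Delta(N)=\int Nf'$ for every residual $f$.

The Jordan decomposition gives $N=F_+-F_-$, where $F_\pm$ are the distribution functions of positive measures $\nu_\pm$, each of mass $\|N\|$. If $N$ is supported in $I$ and $\varphi\in C^1(I)$, then
$$
\int N\varphi'=\int\varphi\,d(\nu_--\nu_+)\le\|N\|\operatorname{osc}\varphi. \tag{1}
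$$

Two spectra $X,Y$ of length $n$ give the integer profile
$$
N(x)=\#\{i:x_i\le x\}-\#\{i:y_i\le x\}.
$$
It has size at most $n$, moments $p_t(Y)-p_t(X)$, and gap $\log\det Y-\log\det X$. Conversely, an integer profile on $I$ of size at most $n$ arises from such a pair: read $X$ and $Y$ from its upward and downward jumps, and pad both with ones.

For given data, the best estimate is the midpoint of the consistent values. Hence
$$
\boxed{\,2R_T(n,\kappa)=\sup\{\Delta(N):N\text{ is an integer balanced profile on }I,\ \|N\|\le n\}.\,} \tag{2}
$$

### 3.2 Forced Oscillation

**Lemma 3.1 (Sign changes).** A nonzero balanced step function $N$ changes sign at least $m$ times. If it is also integer valued, then
$$
\|N-\operatorname{sgn}N\|\le\|N\|-m-1 .
$$

*Proof.* Suppose there are only $j<m$ sign changes. Choose $j$ points separating the blocks of constant sign. Some nonzero combination $g$ of $j+1$ of the powers $x^{t-1}$ vanishes at these points. By Descartes' rule, these are its only zeros and they are simple. So $Ng$ has constant sign and $\int Ng\ne0$, contradicting balance.

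It follows that $\|\operatorname{sgn}N\|\ge m+1$. On the integers, both $v\mapsto\operatorname{sgn}v$ and $v\mapsto v-\operatorname{sgn}v$ are nondecreasing. The two parts of $N$ therefore never jump in opposite directions, and their sizes add. ∎

In particular, $R_T(n,\kappa)=0$ for $n\le m$.

### 3.3 Rounding Without Changing Traces

**Lemma 3.2 (Extreme profiles; cf. [6]).** Let $N_-\le N\le N_+$ be bounded measurable functions on $I$. There is a nonzero $g\in\operatorname{span}\{x^{-1},x^{t-1}:t\in T\}$ with the following property. The function $N^*$, equal to $N_+$ where $g>0$ and to $N_-$ where $g<0$, has the same $T$-moments as $N$, and $\Delta(N^*)\ge\Delta(N)$.

*Proof.* The functions between $N_-$ and $N_+$ form a weak-* compact convex set. Its image under $((\mu_t)_{t\in T},\Delta)$ is a compact convex subset of $\mathbb R^{m+1}$. Among the image points with the moments of $N$, take the one with the largest gap.

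This point is not interior, so it maximizes a nonzero linear functional. Any preimage $N^*$ therefore maximizes $\int N^*g$ for some nonzero $g$ in the stated span. This forces the stated values almost everywhere. ∎

**Lemma 3.3 (Exact rounding).**

(a) Let $N$ be balanced with $\Delta(N)>0$. Suppose that $N=\epsilon_jh_j$ on consecutive intervals $I_0,\dots,I_m$ partitioning $I$, where $h_j>0$ and the signs $\epsilon_j$ alternate. For any integers $k_j\ge h_j$, there is an integer balanced profile on $I$ with size at most $\sum_jk_j$ and gap at least $\Delta(N)$.

(b) Let $N$ be any profile on a closed interval $I'\subseteq I$. There is an integer profile on $I'$ with the same $T$-moments, size at most $\|N\|+m+1$, and gap at least $\Delta(N)$.

*Proof.* **(a)** Apply Lemma 3.2 with the bounds $0$ and $\epsilon_jk_j$ on $I_j$. Then $N^*=\epsilon_jk_j$ on
$$
S_j=\{x\in\operatorname{int}I_j:\epsilon_jg(x)>0\},
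$$
and $N^*=0$ elsewhere. Its gap is positive, so Lemma 3.1 shows that every $S_j$ is nonempty. Thus $g$ changes sign between each $S_j$ and $S_{j+1}$, which accounts for $m$ zeros.

If some $S_j$ were disconnected, $g$ would have a further zero, contrary to Descartes' rule. So each $S_j$ is an interval, and $\|N^*\|\le\sum_j k_j$.

**(b)** Put $N_0=\lfloor F_+\rfloor-\lfloor F_-\rfloor$. Then $\|N_0\|\le\|N\|$ and $|N-N_0|<1$. Apply Lemma 3.2 with the bounds $N_0\pm\mathbf 1_{I'}$. The result is $N_0+\mathbf 1_{I'}\operatorname{sgn}g$. The second term has size at most $m+1$, since $g$ has at most $m$ zeros. ∎

## 4 How Badly Must Every Estimator Fail?

Lemma 3.1 bounds the supremum in (2) from above, and Lemma 3.3 supplies competitors. The two estimates match.

### 4.1 Arbitrary Exponents

For $n>m$, consider the convex program over residuals
$$
B_T(n,\kappa)=\frac12\min_f\Bigl\{\int_I|f'|+(n-m-1)\operatorname{osc}f\Bigr\}.
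$$

**Theorem 4.1 (Minimax error).** For every set $T$ of $m$ positive exponents, every $n>m$, and every $\kappa>1$,
$$
\boxed{\ \tfrac13B_T\le R_T\le B_T,\qquad (n-m)E_T\le R_T\le nE_T.\ }
$$
If $n=m+1$, then $R_T=B_T$.

*Proof.* **Step 1: Upper bounds.** Let $N\neq0$ be admissible in (2), and let $f$ be a residual. By (1), $\Delta(N)\le n\operatorname{osc}f$. Splitting off $\operatorname{sgn}N$ and using Lemma 3.1 gives
$$
\Delta(N)=\int(\operatorname{sgn}N)f'+\int(N-\operatorname{sgn}N)f'\le\int_I|f'|+(n-m-1)\operatorname{osc}f. \tag{3}
$$
Both upper bounds follow by minimizing over $f$.

**Step 2: A real-valued extremal profile.** Let $(\alpha,\omega)$ be $(0,1)$ or $(1,n-m-1)$. The function
$$
\alpha\int_I|f'|+\omega\operatorname{osc}f
$$
is convex and coercive in $(c_t)_{t\in T}$. Let $f$ minimize it. The first term is differentiable in the coefficients, since $f'$ has at most $m$ zeros. The subgradients of $\max f$ and $-\min f$ are given by probability measures on the maximizers and minimizers of $f$.

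The optimality condition therefore provides a profile $N_1$ that jumps only at extreme points of $f$ and satisfies
$$
\|N_1\|\le\omega,\qquad \int N_1f'=\omega\operatorname{osc}f,\qquad N:=\alpha\mathbf 1_I\operatorname{sgn}f'+N_1\ \text{ is balanced}.
$$
The gap $\Delta(N)=\int Nf'$ equals the minimum value, which is positive.

All interior jumps of $N$ and $N_1$ occur at zeros of $f'$. By Lemma 3.1 there are exactly $m$ such zeros, and $N$ changes sign at each. Thus $N$ has the form required in Lemma 3.3(a), with $\|N\|=\sum_jh_j$, and $N_1$ is constant on each $I_j$.

**Step 3: The bound $(n-m)E_T$.** Take $(\alpha,\omega)=(0,1)$. Then $\sum_jh_j\le1$ and $\Delta(N)=2E_T$. The integers $k_j=\lceil(n-m)h_j\rceil$ satisfy
$$
\sum_jk_j<(n-m)+(m+1),
$$
so their sum is at most $n$. Apply Lemma 3.3(a) to $(n-m)N$ and use (2).

**Step 4: The bound $B_T/3$.** Take $(\alpha,\omega)=(1,n-m-1)$, so that $\Delta(N)=2B_T$. If $n=m+1$, then $N$ is itself admissible in (2), and $R_T=B_T$.

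In general, put $N_2=\operatorname{sgn}(N_1)(|N_1|-1)_+$. This operation is 1-Lipschitz, so $\|N_2\|\le\omega$. On $I_j$ we have $\epsilon_jN_1\ge h_j-1>-1$, and hence $\epsilon_jN_2\ge(h_j-2)_+$. Because the signs alternate,
$$
\sum_j(h_j-2)_+\le\|N_2\|\le n-m-1 .
$$
The integers $k_j=1+\lfloor(h_j-2)_+\rfloor$ therefore have sum at most $n$. They also satisfy $k_j\ge h_j/3$. Apply Lemma 3.3(a) to $N/3$. ∎

### 4.2 The Rate of Saturation

**Corollary 4.2 (Sharp divergence).** Fix $T$. As $\kappa\to\infty$, uniformly in $n>m$,
$$
R_T(n,\kappa)=\frac{n-m}2\bigl(\log\kappa-O_T(\log\log\kappa)\bigr).
$$

*Proof.* A profile is bounded by its size. Lemma 3.1 therefore gives $|N|\le n-m$ in (2), so $R_T\le\frac{n-m}2\log\kappa$.

For the lower bound, let $p$ be a best approximant to $\log$. Since $E_T\le\frac12\log\kappa$, we have $|p|=O(\log\kappa)$ on $[1/2,1]$. By equivalence of norms, its coefficients are $O_T(\log\kappa)$. Hence $p$ varies by $O_T(1)$ on $[0,x_0]$, where $x_0=(\log\kappa)^{-1/\min T}$.

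Comparing the residual at $a$ and $x_0$ gives $2E_T\ge\log(\kappa x_0)-O_T(1)$. Now apply Theorem 4.1. ∎

Applied to $T\cup\{1\}$, these results strengthen both parts of the impossibility theorem of [1]. Non-identifiability holds for matrices of every dimension exceeding the number of traces, and at every $\kappa>1$. The error diverges at a known rate, whether or not the estimator is continuous.

### 4.3 Repeated Squaring

Repeated squaring is one of the motivations in [1]. Its traces alone carry little worst-case information.

**Proposition 4.3 (Sparse exponents).** Let $\Lambda=\log\kappa$ and $b=\Lambda-2\sqrt3\sum_{t\in T}1/t$. If $b>0$ and $n>m$, then
$$
R_T(n,\kappa)\ge(n-m)\frac{b^{3/2}}{\sqrt{12\Lambda}}.
$$
In particular, $R_T\ge\frac{n-m}{10}\log\kappa$ whenever $T\subset\{1,2,4,\dots\}$ and $\log\kappa\ge14$.

*Proof.* Start from $\psi_0(u)=\max\{u(b-u),0\}$. For each $t\in T$, convolve with the uniform density on $[0,2\sqrt3/t]$ and apply $1+t^{-1}\frac d{du}$. These operations commute and preserve the integral. The result $\psi$ is Lipschitz and supported in $[0,\Lambda]$, with
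$$
\int\psi=b^3/6,\qquad\int\psi(u)e^{tu}\,du=0\quad(t\in T).
$$

At frequency $\xi$, each operation has a Fourier multiplier of squared modulus $(1+v^2/3)\sin^2v/v^2$, where $v=\sqrt3\,\xi/t$. This is at most 1, because $\csc^2v\ge v^{-2}+\frac13$. That inequality follows from the Laurent series for $|v|<\pi$ and is immediate otherwise. Hence $\|\psi'\|_2^2\le\|\psi_0'\|_2^2=b^3/3$.

The balanced profile $N(x)=\psi(\log(\kappa x))$ has gap $b^3/6$. By Cauchy–Schwarz, its size is at most $\frac12\sqrt{\Lambda b^3/3}$. So (1) gives $E_T\ge b^{3/2}/\sqrt{12\Lambda}$, and Theorem 4.1 applies. In the special case, $\sum1/t<2$ and $b\ge\Lambda/2$. ∎

For comparison, the constant estimate $-\frac n2\log\kappa$ uses no data and has error at most $\frac n2\log\kappa$.

## 5 Closed-Form Error for Consecutive Powers

We now evaluate the bounds of Theorem 4.1 for $T=\{1,\dots,m\}$. Define
$$
q=e^{-\theta}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad G_d=\log\frac{1+q^{d+1}}{1-q^{d+1}},\qquad\rho_d=\min\Bigl\{1,\frac{\sqrt\kappa}{d+1}\Bigr\},
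$$
and $\Psi=\bigl(1+(n-m-1)\rho_m\bigr)G_m$.

**Theorem 5.1 (Closed form).** For all $n>m\ge1$ and $\kappa>1$,
$$
\boxed{\ \tfrac18\Psi\le R_m(n,\kappa)\le1.04\,\Psi.\ }
$$
Moreover, $R_m(m+1,\kappa)=G_m$.

The proof needs two lemmas. Let $\mathsf T_d$ and $\mathsf U_d$ be the Chebyshev polynomials, and put $\chi(x)=(1+a-2x)/(1-a)$. Then $\chi(0)=\cosh\theta$. We parametrize $I$ by $\chi(x)=\cos\phi$, so that
$$
x=\tfrac{1-a}2(\cosh\theta-\cos\phi),\qquad0\le\phi\le\pi. \tag{4}
$$

**Lemma 5.2 (One residual for both norms).** For $d\ge1$, define $f_d$ up to a constant by
$$
f_d'(x)=\frac{\mathsf U_d(\chi(x))}{x\,\mathsf U_d(\chi(0))}.
$$
Then $f_d-\log$ is a polynomial of degree at most $d$, and
$$
\int_I|f_d'|=2G_d,\qquad\operatorname{osc}f_d\le2.08\,\rho_dG_d .
$$
Two spectra in $I$ of length $d+1$ share their first $d$ traces and have gap $2G_d$.

*Proof.* The first claim holds because $xf_d'(x)$ is a polynomial of degree $d$ with value 1 at zero. With $M=d+1$, equation (4) gives
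$$
\frac{df_d}{d\phi}=\frac{\sinh\theta}{\cosh\theta-\cos\phi}\cdot\frac{\sin M\phi}{\sinh M\theta}. \tag{5}
$$

Let $X$ and $Y$ be the roots, with multiplicity, of $\mathsf T_M\circ\chi-1$ and $\mathsf T_M\circ\chi+1$. These polynomials differ by a constant, so Newton's identities give equal first $d$ traces. The profile of the pair is $\operatorname{sgn}\sin M\phi=\operatorname{sgn}f_d'$. Evaluating the two polynomials at zero, we obtain
$$
\int_I|f_d'|=\log\frac{\det Y}{\det X}=\log\frac{\cosh M\theta+1}{\cosh M\theta-1}=2G_d .
$$
This also proves the oscillation bound when $\rho_d=1$.

Now suppose $\sqrt\kappa<M$. The first factor in (5) decreases from $\sqrt\kappa$. The increments of $f_d$ over successive half-periods therefore alternate in sign and decrease in size. So the oscillation equals the first increment, and
$$
\operatorname{osc}f_d\le\frac{2\sqrt\kappa}{M\sinh M\theta}.
$$
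Since $\theta\ge2/\sqrt\kappa$, we have $M\theta\ge2$. Also $G_d=\operatorname{artanh}(\operatorname{sech}M\theta)\ge\operatorname{sech}M\theta$. Hence $1/\sinh M\theta\le G_d\coth2<1.04\,G_d$. ∎

**Lemma 5.3 (Uniform approximation of the logarithm).** For all $m\ge1$ and $\kappa>1$, we have $E_m\ge\rho_mG_m/7$.

*Proof.* See Appendix A.1. ∎

*Proof of Theorem 5.1.* Taking $f=f_m$ in (3) gives
$$
R_m\le G_m+1.04(n-m-1)\rho_mG_m .
$$
The pair from Lemma 5.2, padded with ones, gives $R_m\ge G_m$. Theorem 4.1 and Lemma 5.3 give $7R_m\ge(n-m)\rho_mG_m$. Adding the last two inequalities yields $8R_m\ge\Psi$. ∎

**Remark 5.4 (The measure relaxation is not sharp).** At $n=m+1$, we have $nE_m/R_m\ge\min\{n,\sqrt\kappa\}/7$. The classical value $nE_m$ can thus exceed the minimax error by an unbounded factor.

## 6 Optimality of the Guaranteed Bounds

So far the estimator has known the spectral interval. The certificates of [1] need less information.

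Let $\overline D$ be the supremum of $\log\det Y$ over all $n\times n$ SPD matrices $Y$ whose first $m$ traces agree with those of $A$. Given a floor $\lambda_-\le\lambda_{\min}(A)$, let $\underline D$ be the infimum over those $Y$ that also satisfy $\lambda_{\min}(Y)\ge\lambda_-$. These are the bounds $U_{n,m}$ and $L_{n,m}$ of [1], written on the log-determinant scale. Their *relaxed* versions optimize $n\int\log\,d\nu$ over probability measures $\nu$ instead.

**Theorem 6.1 (Certificate width).** Let $n>m\ge2$, and suppose the spectrum of $A$ lies in $[\lambda_-,\kappa\lambda_-]$. Then
$$
\boxed{\ 0\le\overline D-\log\det A\le\frac{5\Psi}q,\qquad0\le\log\det A-\underline D\le\frac{5\Psi}q.\ }
$$
If $n\ge2m$, the relaxed versions satisfy these bounds with 10 in place of 5.

*Proof.* Scale the interval to $I$. The derivative $f_d'$ is positive on $(0,a)$ and has sign $(-1)^d$ on $(1,\infty)$.

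For $\overline D$, choose the odd $d\in\{m-1,m\}$. Let $N$ be the counting function of $A$ minus that of a competitor. Then $N\le0$ on $(0,a)$ and $N\ge0$ on $(1,\infty)$.

For $\underline D$, choose the even $d\in\{m-1,m\}$ and subtract in the opposite order. Then $N=0$ on $(0,a)$ and $N\le0$ on $(1,\infty)$.

In both cases $Nf_d'\le0$ outside $I$. Restricting a profile to $I$ does not increase its size, so the argument for (3) gives
$$
\Delta(N)\le2G_d+2.08(n-m-1)\rho_dG_d .
$$

It remains to compare $d$ with $m$. Clearly $\rho_{m-1}\le\frac32\rho_m$. Also $G_d=\int_{(d+1)\theta}^\infty du/\sinh u$, and for $u\ge3\theta$,
$$
\frac{\sinh u}{\sinh(u-\theta)}\le\frac{\sinh3\theta}{\sinh2\theta}\le\frac3{2q}.
$$
Thus $G_{m-1}\le\frac3{2q}G_m$, and $\Delta(N)\le4.68\,\Psi/q$.

For the relaxed versions, note that $f_d\le\max_If_d$ on $(0,\infty)$ for odd $d$, and $f_d\ge\min_If_d$ on $[a,\infty)$ for even $d$. Each error is therefore at most $n\operatorname{osc}f_d\le4.68\,n\rho_mG_m/q$. Finally, $n\rho_mG_m\le2\Psi$ when $n\ge2m$. ∎

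For $\kappa\ge4$ we have $q\ge1/3$. The single estimator $\overline D$ uses neither $\kappa$ nor the scale, yet it is minimax up to a constant for all such $\kappa$ at once. In particular, the minimax error over all SPD matrices of condition number at most $\kappa$ lies between $\Psi/8$ and $15\Psi$.

## 7 Sensitivity to Noise

Exact traces drive the error to zero as $m$ grows. We now find where this improvement stops for noisy traces.

### 7.1 Noise Model

We observe $\hat p_t=p_t(1+\varepsilon_t)$, with independent $\varepsilon_t\sim\mathcal N(0,\eta^2)$ and $0<\eta\le1$. Let $R_T(n,\kappa,\eta)$ be the minimax root mean squared error over spectra in $I$. Our upper bounds use only that the errors are centered and uncorrelated, with variance at most $\eta^2$.

**Lemma 7.1 (Two-point bound).** Let $N$ be an integer profile on $I$ with $\|N\|\le n/2$ and $\sum_{t\in T}\mu_t(N)^2\le(n\eta/4)^2$. Then $R_T(n,\kappa,\eta)\ge\Delta(N)/4$.

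*Proof.* This is Le Cam's method. Realize $N$ by spectra $X,Y$ padded with ones, so that every trace is at least $n/2$. The numbers $\delta_t=p_t(Y)/p_t(X)-1$ then satisfy $\sum_t\delta_t^2\le\eta^2/4$. The Kullback–Leibler divergence between the two data distributions is
$$
\sum_t\Bigl(\frac{\delta_t^2}{2\eta^2}+\frac{\delta_t^2}2+\delta_t-\log(1+\delta_t)\Bigr)\le\sum_t\frac{2\delta_t^2}{\eta^2}\le\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The mean absolute errors of any estimator at $X$ and $Y$ therefore sum to at least $\Delta(N)/2$. ∎

### 7.2 Bias–Variance Trade-Off

**Theorem 7.2 (Noisy minimax error).** Let
$$
\mathcal E=\min_f\Bigl\{\max_I|f|+\eta\,\|(c_t)_{t\in T}\|_2\Bigr\}.
$$
If $n\ge4(m+1)$, then $n\mathcal E/16\le R_T(n,\kappa,\eta)\le n\mathcal E$.

*Proof.* Take a minimizing residual $f$, and write $c=(c_t)_{t\in T}$. The estimator $nc_0+\sum_tc_t\hat p_t$ has bias at most $n\max_I|f|$. Since $p_t\le n$, its standard deviation is at most $n\eta\|c\|_2$. This proves the upper bound.

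Optimizing $c_0$ replaces $\max_I|f|$ by $\frac12\operatorname{osc}f$. As in Step 2 of Theorem 4.1, the optimality condition gives a profile $N$ and a subgradient $v$ of the Euclidean norm at $c$ such that
$$
\|N\|\le\tfrac12,\qquad\int Nf'=\tfrac12\operatorname{osc}f,\qquad\mu_t(N)=\eta v_t .
$$
Here $\|v\|_2\le1$ and $\langle c,v\rangle=\|c\|_2$. Thus $\Delta(N)=\int Nf'+\sum_tc_t\mu_t(N)=\mathcal E$.

Round $\frac n4N$ by Lemma 3.3(b). The result has size at most $n/8+m+1\le n/2$, so Lemma 7.1 applies. ∎

### 7.3 The Noise Floor

Define
$$
\gamma=\frac4\pi\arctan\frac1{\sqrt\kappa},\qquad\ell=\log\frac1\eta,\qquad s=\gamma\ell,\qquad J(s)=\int_s^\infty\frac{e^{-u}}u\,du .
$$
We use the standard bounds [16, §5.1]
$$
J(s)\ge\frac{e^{-s}}{1+s},\qquad \tfrac12e^{-s}\log(1+1/s)\le J(s)\le e^{-s}\log(1+1/s).
$$
Note that $e^{-s}=\eta^\gamma$.

**Theorem 7.3 (Noise floor).** Let $\kappa\ge4$, $\eta\le e^{-2}$, and $m_0=\lceil3\ell(1+s)\rceil$. If $m\ge m_0$ and $n\ge10(m_0+1)$, then
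$$
\boxed{\ \frac{n\,J(s)}{5040}\le R_m(n,\kappa,\eta)\le28\,n\,J(s).\ }
$$
The lower bound does not need the condition on $m$, and the upper bound does not need the condition on $n$.

The proof rests on a matching pair of analytic constructions.

**Lemma 7.4 (Slit-disk pair).** Let $\kappa\ge2$ and $\ell\ge2$.

(a) There is an explicit $P(z)=\sum_{k\ge0}c_kz^k$ with real coefficients such that
$$
\sup_{a\le x<1}|\log x-P(x)|\le2J(s),\qquad\eta\sup_{|z|<1}|P(z)|\le13J(s).
$$

(b) There is a profile $N$ on $I$ such that
$$
\|N\|\le6,\qquad\sum_{k\ge1}\mu_k(N)^2\le16\eta^2,\qquad\Delta(N)\ge J(s)/15 .
$$

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 7.3.* **Step 1: A small dilation.** Put $\delta=\frac1{2(1+s)}$ and $r=e^{-\delta}$. Then
$$
\sum_{k>m_0}r^{2k}\le(1+s)e^{-3\ell}\le\eta^2. \tag{6}
$$

By concavity of $\arctan$, replacing $\kappa$ by $r^{\pm1}\kappa$ changes $\log s$ by at most $\delta/2$. For $s'$ in this range,
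$$
\Bigl|\frac{d\log J(s')}{d\log s'}\Bigr|=\frac{e^{-s'}}{J(s')}\le1+s'\le e^{1/4}(1+s).
$$
So $J(s)$ changes by a factor of at most $\exp(e^{1/4}/4)<1.4$. Also $r\kappa>2$.

**Step 2: The estimator.** Take $P$ from Lemma 7.4(a) for the condition number $\kappa/r$, and let $J_1\le1.4J(s)$ be the corresponding value of $J$. Set
$$
\boxed{\ \widehat{\log\det A}=n(\delta+c_0)+\sum_{k=1}^{m_0}c_kr^k\hat p_k.\ } \tag{7}
$$

Parseval's identity gives $\eta\|c\|_2\le13J_1$. For $x\in I$, we have $\log x=\delta+\log(rx)$ and $|\log(rx)-P(rx)|\le2J_1$. By (6) and Cauchy–Schwarz, truncating the series costs at most $13J_1$.

The bias is therefore at most $15nJ_1$, and the standard deviation is at most $13nJ_1$. The upper bound follows from $1.4\sqrt{15^2+13^2}<28$.

**Step 3: The hard pair.** Take $N$ from Lemma 7.4(b) for the condition number $r\kappa$. The profile $\frac n{60}N(x/r)$ is supported in $[a,r]$. Round it by Lemma 3.3(b) with the exponents $1,\dots,m_0$. The resulting integer profile $N^*$ has size at most $n/5$ and gap at least $nJ(s)/1260$.

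Its first $m_0$ moments have Euclidean norm at most $n\eta/15$. For $k>m_0$, inequality (1) on $[a,r]$ gives $|\mu_k(N^*)|\le nr^k/5$. By (6),
$$
\sum_{k\ge1}\mu_k(N^*)^2\le n^2\eta^2\Bigl(\frac1{225}+\frac1{25}\Bigr)\le\Bigl(\frac{n\eta}4\Bigr)^2 .
$$
Lemma 7.1 now applies for every $m$. ∎

**Remark 7.5 (Worst-case rounding errors).** The same exponent governs arbitrary errors $|\varepsilon_k|\le\eta$. The pair in Step 3 is then indistinguishable, since its traces differ by a relative amount at most $\eta/2$. The noise term in (7) is at most $n\eta\sum_{k\ge1}|c_k|r^k\le13nJ_1\sqrt{1+s}$. So the bounds of Theorem 7.3 persist, with an extra factor $O(\sqrt{1+s})$ in the upper bound.

## 8 Conclusion

For exact consecutive traces, the minimax error is determined up to absolute constants for all $n$, $m$, and $\kappa$.

- **What works.** The largest consistent determinant attains the optimal order for every $\kappa\ge4$, without being told $\kappa$. Under noise, the linear estimator (7) attains the floor.
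- **What does not work.** Repeated squaring alone leaves an error of order $(n-m)\log\kappa$ at large $\kappa$. Discontinuous estimators do not escape any of the lower bounds.
- **Precision as a resource.** Exact traces give the decay $e^{-(m+1)\theta}$, while the noise floor decays as $e^{-\gamma\ell}$. Since $\gamma/\theta\to2/\pi$ as $\kappa\to\infty$, unlimited noisy traces give the same exponent as about $\frac2\pi\log(1/\eta)$ exact ones.

### Future Work

- **Few noisy traces.** For $m<m_0$, Theorem 7.2 describes the error by a convex program, but we have no closed form.
- **Small noisy matrices.** We have no matching lower bound when $n$ is below the thresholds of both Theorem 7.2 and Theorem 7.3.
- **Shared probes.** Stochastic trace estimates that reuse probe vectors have correlated errors. Our lower bound does not cover that model.

## References

1. P. Sao. What trace powers reveal about log-determinants: closed-form estimators, certificates, and failure modes. arXiv:2601.12612, 2026.
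2. S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.
3. Z. Bai and G. H. Golub. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Ann. Numer. Math.* 4, 1997.
4. O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
5. Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016. arXiv:1407.0381.
6. M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.
7. W. A. J. Luxemburg and J. Korevaar. Entire functions and Müntz–Szász type approximation. *Trans. Amer. Math. Soc.* 157, 1971.
8. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.
9. C. Musco, C. Musco, R. Shah, J. Urschel, and N. West. Spectral density estimation for normal matrices. arXiv:2605.31430, 2026.
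10. G. J. Lee and S. Jo. Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank. arXiv:2608.01770, 2026.
11. M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
12. D. Gerth, B. Hofmann, C. Hofmann, and S. Kindermann. The Hausdorff moment problem in the light of ill-posedness of type I. arXiv:2104.06029, 2021.
13. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.
14. L. V. Ahlfors. *Conformal Invariants*. McGraw-Hill, 1973.
15. D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.
16. M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

## A Appendix

### A.1 Proof of Lemma 5.3

Put $M=m+1$, $r=\min\{q,m/M\}$, and $\Gamma(t)=\log\frac{1+t^M}{1-t^M}$. Then $G_m=\Gamma(q)$.

**Step 1: Two moment-matched measures.** On the unit disk, define
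$$
b_\pm(z)=\frac{r\pm z^m}{1\pm rz^m},\qquad C_\pm(z)=\frac{1+zb_\pm(z)}{1-zb_\pm(z)} .
$$
The functions $C_\pm$ have positive real part, real coefficients, and value 1 at zero. By the Herglotz representation, there are probability measures $\nu_\pm$ on $[0,\pi]$ with
$$
C_\pm(z)=1+2\sum_{k\ge1}z^k\int\cos k\phi\,d\nu_\pm .
$$
Direct calculation gives $C_+-C_-=4(1-r^2)z^M/Q(z)$, where
$$
Q(z)=(1-rz)^2-z^{2m}(r-z)^2=(1-r^2)(1-z^2)+(r-z)^2(1-z^{2m}).
$$
Transferred to $I$ by (4), the two measures therefore share their first $m$ moments.

From (4), $\log x=\text{const}-2\sum_{k\ge1}q^k\cos(k\phi)/k$. Hence
$$
E_m\ge\frac12\int\log x\,d(\nu_--\nu_+)=\frac12\int_0^q(C_+-C_-)\frac{dt}t=\int_0^q\frac{2(1-r^2)t^m}{Q(t)}\,dt .
$$

**Step 2: The range $[0,r]$.** Use $Q(t)\le(1-rt)^2$ and expand in a series. The weights $(1-r^2)^2(j+1)r^{2j}$, $j\ge0$, sum to 1 and have mean $2r^2/(1-r^2)$. By Jensen's inequality, this range contributes at least
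$$
2(1-r^2)\sum_{j\ge0}\frac{(j+1)r^{M+2j}}{M+j}\ge\frac{2r^M}{M(1-r^2)+2r^2}.
$$

If $r=q$, the last denominator is at most $4M/\sqrt\kappa+2\le6/\rho_m$. If $r=m/M$, it is at most 4. Since $r^M\le1/e$, we also have
$$
\Gamma(r)\le\frac{2r^M}{1-e^{-2}}\le\frac76\cdot2r^M .
$$
The contribution is thus at least $\rho_m\Gamma(r)/7$.

**Step 3: The range $[r,q]$.** This range matters only when $r=m/M$. The inequalities $(t-r)^2\le(1-r)^2$ and $1-t^{2m}\le m(1-t^2)$ give
$$
Q(t)\le\tfrac32(1-r^2)(1-t^2).
$$
By AM–GM, $(1-t^{2M})/(1-t^2)\ge Mt^m\ge M/e$. Therefore
$$
\Gamma'(t)=\frac{2Mt^m}{1-t^{2M}}\le\frac{2e\,t^m}{1-t^2}.
$$
The integrand in Step 1 is then at least $\frac2{3e}\Gamma'(t)\ge\rho_m\Gamma'(t)/7$. Adding the two ranges proves the lemma. ∎

### A.2 Proof of Lemma 7.4

Since $\kappa\ge2$, we have $\gamma<4/5$. Let $\Omega$ be the unit disk with $[a,1)$ removed, and define
$$
\zeta=\frac{a-z}{1-az},\qquad w(z)=\frac4\pi\arctan\sqrt\zeta .
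$$
This maps $\Omega$ conformally onto the strip $0<\operatorname{Re}w<1$, with $w(0)=\gamma$. The circle corresponds to $\operatorname{Re}w=1$. The two sides of the slit correspond to $w=\pm iy$, where $y$ increases from $0$ to $\infty$ as $x$ goes from $a$ to 1. The inverse map is
$$
z=\tan\frac{\pi(\gamma-w)}4\,\tan\frac{\pi(\gamma+w)}4 . \tag{8}
$$

**Part (a).** For $|\operatorname{Re}c|<1$, the classical integral $\int_0^\infty\frac{\cosh c\xi}{\cosh\xi}\,d\xi$ equals $\frac{\pi}{2}\sec\frac{\pi c}2$. Integrating in $c$ gives
$$
\int_0^\infty\frac{\sinh c\xi}{\xi\cosh\xi}\,d\xi=-\log\tan\frac{\pi(1-c)}4 .
$$
Add the two cases $c=1-\gamma\pm iy$ and use (8). For $x\in[a,1)$, this yields
$$
\log x=-2\int_0^\infty\frac{\sinh((1-\gamma)\xi)}{\xi\cosh\xi}\cos(\xi y)\,d\xi .
$$

We truncate at frequency $\ell$ and set
$$
P(z)=-2\int_0^\ell\frac{\sinh((1-\gamma)\xi)}{\xi\cosh\xi}\cosh(\xi w(z))\,d\xi .
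$$
The function $\cosh(\xi w)$ is even in $\sqrt\zeta$. So $P$ is analytic on the whole disk and real on $(-1,1)$. On $[a,1)$, the truncation error is at most $2\int_\ell^\infty e^{-\gamma\xi}\,d\xi/\xi=2J(s)$.

On the disk we have $|\cosh(\xi w)|\le\cosh\xi$. Comparing power series gives $\int_0^U\frac{\sinh u}u\,du\le2(\cosh U-1)/U\le e^U/U$. Therefore
$$
\eta|P|\le\frac{2e^{-s}}{(1-\gamma)\ell}\le\frac{10(1+s)}\ell J(s)\le13J(s).
$$

**Part (b).** Put $\beta=\gamma+1/\ell$. For $\operatorname{Re}w\ge0$, define
$$
h(w)=\frac{\beta e^{-\ell w}}{(w+\gamma)(w+\beta)},\qquad H(w)=\int_0^\infty h(w+v)\,dv .
$$
Then $H'=-h$, $|h(w)|\le h(\operatorname{Re}w)$, and $|H(w)|\le H(\operatorname{Re}w)$. Set
$$
F(z)=(1-z)H(w(z)),\qquad N(x)=\operatorname{Im}F(x+i0)\quad(x\in I),
$$
with $N=0$ outside $I$. The function $N$ is continuous and vanishes at both ends of $I$.

**Step 1: Size.** As a function of $y\ge0$, $\operatorname{Im}H(\pm iy)$ starts at zero and has variation $V=\int_0^\infty|\operatorname{Re}h(iy)|\,dy$. Multiplication by the monotone factor $1-x\in[0,1]$ at most doubles this variation. Hence $\|N\|\le V$.

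The range $y\ge\beta$ contributes at most 1 to $V$, since $|h(iy)|\le\beta/y^2$. For $y\le\beta$, write
$$
h(iy)=\frac{\sigma(y)}{\gamma+iy},\qquad \sigma(y)=\frac{\beta e^{-i\ell y}}{\beta+iy}.
$$
We have $|\sigma|\le1$ and $|\operatorname{Im}\sigma|\le\ell y+y/\beta\le2\ell y$. Thus
$$
|\operatorname{Re}h(iy)|\le\frac{\gamma}{\gamma^2+y^2}+\min\Bigl\{\frac1{2\gamma},2\ell\Bigr\}.
$$
Integrating over $[0,\beta]$ gives at most $\pi/2+5/2$. So $V<6$.

**Step 2: A contour identity.** The function $F$ is bounded and extends continuously to the circle and to each side of the slit. It also satisfies $F(\bar z)=\overline{F(z)}$. Let
$$
F_k=\frac1{2\pi}\int_0^{2\pi}F(e^{i\phi})e^{ik\phi}\,d\phi .
$$
Integrate $F(z)z^{k-1}$ around $\partial\Omega$, for $k\ge0$. The circle contributes $2\pi iF_k$, and the slit contributes $2i\int Nx^{k-1}\,dx$. There is a residue at the origin only when $k=0$. Hence
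$$
\Delta(N)=\pi\bigl(H(\gamma)-F_0\bigr),\qquad\mu_k(N)=-\pi kF_k\quad(k\ge1). \tag{9}
$$

**Step 3: Moments.** On the circle, away from $z=1$,
$$
|(1-z)w'(z)|=\frac2\pi\,\frac{1-a}{|1-az|}\le\frac2\pi .
$$
Also $h(1)\le\eta$ and $H(1)\le\eta/\ell\le\eta/2$. So $F(e^{i\phi})$ is Lipschitz with constant at most $(\frac12+\frac2\pi)\eta$. By (9) and Parseval's identity,
$$
\sum_{k\ge1}\mu_k(N)^2\le(\pi/2+2)^2\eta^2\le16\eta^2 .
$$

**Step 4: Gap.** The mean of $|1-z|$ on the circle is $4/\pi$, so $|F_0|\le\frac4\pi H(1)$. Moreover, $H(1)\le e^{-(1-\gamma)\ell}H(\gamma)\le e^{-2/5}H(\gamma)$. By (9),
$$
\Delta(N)\ge(\pi-4e^{-2/5})H(\gamma)\ge\tfrac25H(\gamma).
$$

Finally, substitute $v=\gamma+u/\ell$ in $H(\gamma)=\int_\gamma^\infty h(v)\,dv$. We have $v+\gamma\le2v$ and $v+\beta\le\beta(2+u)\le2\beta e^{u/2}$. Therefore
$$
H(\gamma)\ge\frac{e^{-s}}4\int_0^\infty\frac{e^{-3u/2}}{s+u}\,du\ge\frac{e^{-s}}6\int_0^\infty\frac{e^{-u}}{s+u}\,du=\frac{J(s)}6 .
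$$
It follows that $\Delta(N)\ge J(s)/15$. ∎
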